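# Positive Semidefiniteness Forces Efficiency in the Nonparanormal

Claude

*Autonomous unpublished manuscript*

## Abstract

The nonparanormal SKEPTIC estimates a latent correlation matrix one entry at a time. It is not fully efficient, and it can be indefinite. We show that the first defect forces the second for a general class of entrywise estimators. Suppose such an estimator is asymptotically unbiased at scale $n^{-1/2}$ and is positive semidefinite with probability $1-\delta\to1$ throughout the model in dimension $d\ge4$. If $d+\log(1/\delta)$ is at least of order $\sqrt n$, the estimator must be asymptotically equivalent to normal scores, and hence efficient. The threshold $\sqrt n$ is sharp. For rank statistics that have an influence function, four variables suffice however slowly $\delta$ vanishes.

## 1. Introduction

Most procedures for learning an undirected graph from $n$ observations of $d$ variables start from an estimated correlation matrix. The graphical lasso (Friedman et al., 2008) is one example. If the input is indefinite, its objective can be unbounded below, and lasso regressions built from the same input need not be convex.

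In the nonparanormal model of Liu et al. (2009), the input is computed from ranks. The SKEPTIC of Liu et al. (2012) applies a sine transformation to Kendall's tau or Spearman's rho. It attains the parametric rate, although its efficiency at independence is only $9/\pi^2$. Its authors, and Xue & Zou (2012), point out that the resulting matrix may be indefinite. Zhao et al. (2014) repair this by projection, after which each entry depends on all the variables. The normal-score matrix, in contrast, is always positive semidefinite. It is also efficient (Klaassen & Wellner, 1997), and Zhao (2026) gives sharp bounds for it in high dimensions.

Indefiniteness of pairwise estimators has been discussed since Devlin et al. (1975). Öllerer & Croux (2015) and Raymaekers & Rousseeuw (2021) observe that consistency corrections destroy the positivity of particular estimators. Hofert & Koike (2019) and McNeil et al. (2022) study which population rank correlation matrices are attainable. To our knowledge, no earlier result deduces the limiting distribution of an estimator from its positivity.

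We ask whether it is an accident that the positive estimator is also the efficient one. There is no population obstruction within the model, since all these estimators converge to the true correlation matrix. The question concerns their fluctuations.

We prove that positivity determines those fluctuations to first order once $d+\log(1/\delta)$ reaches order $\sqrt n$, and not before (Theorem 4.1). No continuity, linear expansion or limit law is assumed. An inefficient rank statistic with an influence function fails much sooner: its worst-case probability of being positive semidefinite is at most $(1/2+o(1))^{\lfloor d/4\rfloor}$ (Theorem 4.2). Both results use nearly singular correlation matrices. When $d$ is proportional to $n$, we also exhibit failure in sparse models with bounded condition number (Theorem 4.3).

## 2. Background

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. For a random variable or vector, $\|F\|^2=\mathbb E|F|^2$, and $F\approx G$ means $\|F-G\|\to0$ as $n\to\infty$. A vector $x\in\mathbb R^n$ has coordinates $x^i$, and $x^\circ$ is $x$ with its mean subtracted. Scalar functions act coordinatewise.

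### 2.1. The Nonparanormal and Normal Scores

A random vector is nonparanormal if increasing transformations of its coordinates make it $N(0,\Sigma)$, where $\Sigma$ is a correlation matrix. Ranks ignore these transformations, so we take the data to be Gaussian, with columns $x_1,\dots,x_d\in\mathbb R^n$. Let $P_r$ be the law of two columns with correlation $r\in(-1,1)$.

The efficient influence function for $r$ is $\psi^*_r(x,y)=xy-\frac r2(x^2+y^2)$, with variance $(1-r^2)^2$ (Klaassen & Wellner, 1997). Put
$$L_r(x,y)=n^{-1/2}\Big\{\langle x^\circ,y^\circ\rangle-\tfrac r2\big(|x^\circ|^2+|y^\circ|^2\big)\Big\}\approx n^{-1/2}\sum_i\psi_r^*(x^i,y^i).$$

Let $a(x)$ be the unit vector proportional to $\big(\Phi^{-1}(\mathrm{rank}(x^i)/(n+1))\big)_i$. The normal-score estimator is $\widehat S^{\rm ns}=\langle a(x),a(y)\rangle$. By Proposition 3.4 of Zhao (2026), for every $u\ge0$, with probability at least $1-Ce^{-u}$,
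$$\Big|\widehat S^{\rm ns}-r-\frac1n\sum_i\psi^*_r(x^i,y^i)\Big|\le C\,\frac{1+u+\log\log n}{n}.$$
Hence $\sqrt n(\widehat S^{\rm ns}-r)\approx L_r$. Pearson's correlation has the same expansion.

### 2.2. Hermite Expansions

We use the following standard facts (Janson, 1997). A square-integrable function of a Gaussian vector is an orthogonal sum of components of degrees $k=0,1,\dots$, and components of degree $k$ correspond to symmetric $k$-tensors. Taking components commutes with conditioning on linear functions. If $w,w'$ are standard Gaussian columns with correlation $\varrho$ and $f$ is a component of degree $k$, then
$$\mathbb E[f(w')\mid w]=\varrho^kf(w),\qquad \|\nabla f\|^2=k\|f\|^2.\tag{2.1}$$
The orthonormal Hermite polynomials satisfy $H_k'=\sqrt kH_{k-1}$ and $xH_{k-1}-H_{k-1}'=\sqrt kH_k$.

## 3. Entrywise Rules

We allow randomized estimators. Each column carries a seed $\omega_j\sim N(0,I_n)$, independent of everything else. We write $\tilde x_j=(x_j,\omega_j)$, and a bar denotes averaging over seeds.

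**Definition 3.1.** A *rule* is a sequence of measurable symmetric functions $K=K_n(\tilde x,\tilde y)$ with two properties.

- **(A1)** $K$ is unchanged by an increasing affine transformation of $x$ or of $y$. Also, $\bar K$ is unchanged by relabeling the observations and by $(x,y)\mapsto(-x,-y)$.
- **(A2)** Under each $P_r$, $\sqrt n(\mathbb EK-r)\to0$ and $n(K-r)^2$ is uniformly integrable.

Its matrix has entries $\widehat S_{jk}=K(\tilde x_j,\tilde x_k)$ for $j\ne k$, and $\widehat S_{jj}=1$.

A *rank rule* depends on the data only through ranks. A rule *has an influence function* if, for each $r$,
$$\sqrt n(K-r)\approx n^{-1/2}\sum_i\psi_r(x^i,y^i)$$
with $\psi_r$ centered and square-integrable. By Hoeffding's theory of U-statistics, the SKEPTIC estimators $\sin(\frac\pi2\widehat\tau)$ and $2\sin(\frac\pi6\widehat\rho)$ are rank rules with influence functions.

Define the *excess error*
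$$D_r=\sqrt n(K-r)-L_r.$$
The rule is *efficient* if $D_r\approx0$ under $P_r$ for every $r$. Equivalently, $\sqrt n(K-\widehat S^{\rm ns})\approx0$. Finally, let
$$\pi_n(d)=\inf_\Sigma\,\mathbb P_\Sigma(\widehat S\succeq0),$$
where $\Sigma$ ranges over positive definite $d\times d$ correlation matrices with $\|\Sigma\|_2\le4$. This quantity is nonincreasing in $d$.

The bound $\mathbb P_\Sigma(\widehat S\succeq0)\ge\pi_n(d)$ extends to singular $\Sigma$ with $\|\Sigma\|_2\le4$ and off-diagonal entries in $(-1,1)$. We call these matrices *admissible*. To see the extension, fix $n$ and add independent Gaussian noise of variance $\epsilon\to0$ to the data. Each pair of columns converges almost surely, and its law converges in total variation. By Lusin's theorem $\widehat S$ converges in probability, and the positive semidefinite cone is closed.

### 3.1. Main Idea

If $\Sigma v=0$, expanding the square gives
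$$\sum_{j\ne k}v_jv_kL_{\Sigma_{jk}}(x_j,x_k)=n^{-1/2}\Big|\sum_jv_jx_j^\circ\Big|^2.$$
Writing $D_{jk}=D_{\Sigma_{jk}}(\tilde x_j,\tilde x_k)$, we obtain, for arbitrary data,
$$\sqrt n\,v^T\widehat Sv=n^{-1/2}\Big|\sum_jv_jx_j^\circ\Big|^2+2\sum_{j<k}v_jv_kD_{jk}.\tag{3.1}$$
Under $\Sigma$, the first term on the right vanishes and the second has mean $o(1)$. If it is also nonnegative, it cannot fluctuate.

**Lemma 3.1.** *If $\pi_n(4)\to1$, then*
$$\sum_{j<k}v_jv_kD_{jk}\approx0\quad\text{under every admissible }4\times4\text{ matrix }\Sigma,\text{ for every }v\in\ker\Sigma.\tag{3.2}$$

*Proof.* Call the sum $Z$. By (3.1), its negative part $Z^-$ tends to zero in probability. By (A2), $Z^2$ is uniformly integrable and $\mathbb EZ\to0$. Thus $\mathbb E|Z|=\mathbb EZ+2\mathbb EZ^-\to0$, and so $\|Z\|\to0$. □

Relation (3.2) does not by itself imply efficiency, as we show next. Its remaining solutions are eliminated by many variables, by a very small failure probability, or by the rank invariance of an influence function.

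### 3.2. Inefficient Rules That Remain Positive

From column $j$, compute a unit vector $a_j$ and a vector $g_j$, and set $b_j=n^{-1/2}(I-a_ja_j^T)g_j$. For $t,\eta>0$ define
$$K(\tilde x_j,\tilde x_k)=\frac{\langle a_j,a_k\rangle+t\langle a_j,b_k\rangle+t\langle b_j,a_k\rangle}{1+\eta}.\tag{3.3}$$
We consider two versions.

- *Randomized rank version:* $a_j=a(x_j)$ and $g_j=\omega_j$.
- *Nonrandomized version for Gaussian data:* $a_j=x_j^\circ/|x_j^\circ|$ and $g_j=g(\sqrt n\,a_j)$, where $g(x)=\sin x-e^{-1/2}x$.

**Proposition 3.1.** *Suppose $u_n=d_n+\log(1/\delta_n)=o(\sqrt n)$. Fix $t>0$ and put $\eta=Ct^2u_n/n$, with $C$ a large constant. Both versions are inefficient rules, and $\pi_n(d_n)\ge1-\delta_n$ for large $n$. The rank version has asymptotic variance $(1-r^2)^2+2t^2(1-r^2)$.*

*Proof.* Let $A,B,G$ have columns $a_j,b_j,g_j$, and let $P$ project onto the column space of $A$. Since $a_j\perp b_j$,
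$$(1+\eta)\widehat S=(A+tPB)^T(A+tPB)-t^2(PB)^TPB+\eta I.$$
For positivity it suffices that $\sqrt n\|PB\|_2=O(\sqrt{u_n})$ with probability $1-\delta_n$. Also $\eta=o(n^{-1/2})$, so the denominator in (3.3) does not affect first-order expansions.

For the rank version, condition on the data. The matrix $PG$ is $\sqrt nPB$ plus an independent centered matrix. Hence $\mathbb E\sqrt n\|PB\|_2\le\mathbb E\|PG\|_2\le2\sqrt{d_n}$. This norm is 1-Lipschitz in the seeds, so Gaussian concentration gives the bound. Moreover, $\sqrt n(\langle a_j,b_k\rangle+\langle b_j,a_k\rangle)$ is conditionally $N\big(0,2(1-\langle a_j,a_k\rangle^2)\big)$. With Section 2.1, this gives (A2) and the stated variance.

For the second version, write the data matrix as $X=W\Sigma^{1/2}$ with $W$ standard Gaussian, and let $V=[\mathbf 1,W]$. The following bounds hold together with probability $1-\delta_n$ (see Vershynin, 2018, for the inequalities used).

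1. The singular values of $V$ lie in $[\sqrt n/2,2\sqrt n]$.
2. $\|\sqrt nA-X\|_F=O(\sqrt{u_n})$. This norm is the distance from $X$ to a fixed product of spheres. It is therefore 2-Lipschitz in $W$, and its mean square is $O(d_n)$.
3. $\|V^Tg(X)\|_2=O(\sqrt{nu_n})$. The rows of $g(X)$ are Lipschitz images of Gaussian vectors, hence uniformly subgaussian. The matrix has mean zero because $\mathbb Eg=\mathbb Eg'=0$ under $N(0,1)$. Bernstein's inequality and a net give the bound.

The columns of $A$ lie in the span of $V$, and $g$ is 2-Lipschitz. So $\|A\|_2=O(1)$ and $\|PG\|_2=O(\sqrt{u_n})$. Positivity follows from $\sqrt n\|PB\|_2\le(1+\|A\|_2)\|PG\|_2$.

Finally, $\langle b_j,a_k\rangle=\langle b_j,x_k^\circ-rx_j^\circ\rangle/|x_k^\circ|$. Here $x_k-rx_j$ is independent of $x_j$, $|b_j|\le1$, and $b_j\approx g(x_j)/\sqrt n$. The rule therefore satisfies (A2), with influence function
$$\psi_r^*+t\{g(x)(y-rx)+g(y)(x-ry)\}\ne\psi_r^*.$$
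Property (A1) is immediate in both versions. □

## 4. Theoretical Properties

We first analyze (3.2), and then derive the main theorems. The lemmas remain valid along any subsequence of sample sizes.

### 4.1. Rigidity Properties of the Excess Error

Under $P_r$, write $y=rx+sw$, where $s=\sqrt{1-r^2}$ and $w$ is independent of $x$. For a function $F(\tilde x,\tilde y)$, define $F^{(m)}$ by averaging over the seed of $y$ and taking the component of degree $m$ in $w$, with $\tilde x$ fixed. Put
$$Q_r=\frac{\langle x^\circ,y^\circ\rangle-(n-1)r}{\sqrt n},\qquad R=\frac{|x^\circ|^2+|y^\circ|^2-2(n-1)}{\sqrt n},$$
so that $L_r=Q_r-\frac r2R$.

The space $\mathbf 1^\perp$ has no nonzero permutation-invariant vector, and its invariant bilinear forms are multiples of the inner product. By (A1) and symmetry, the component of $\bar D_r$ of degree one therefore vanishes, and that of degree two lies in the span of $Q_r$ and $R$. The constant component tends to zero by (A2).

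**Lemma 4.1.** *Let $F_r=D_r-\kappa_nL_r$, with $\kappa_n$ bounded. Let $y_l=r_lx+s_lw_l$, $l=1,2,3$, be jointly Gaussian columns such that no two of the $w_l$ have correlation $\pm1$. Suppose that $\sum_lc_lF_{r_l}(\tilde x,\tilde y_l)\approx0$ for fixed nonzero $c_l$. Then $F_{r_l}\approx\alpha_{l,n}Q_{r_l}$ for some scalars $\alpha_{l,n}$.*

*Proof.* Let $\Gamma$ be the correlation matrix of the $w_l$. It is the Gram matrix of three pairwise nonparallel unit vectors, whose tensor squares are linearly independent. So its entrywise square satisfies $\Gamma^{\circ2}\succeq\lambda I$ for some $\lambda\in(0,1]$. By the Schur product theorem, $\Gamma^{\circ m}\succeq\lambda I$ for all $m\ge2$.

The parts removed by averaging over the seeds of the $y_l$ are orthogonal to each other and to all remaining parts. Thus (2.1) gives
$$\Big\|\sum_lc_lF_{r_l}\Big\|^2\ge\lambda\sum_lc_l^2\big\|F_{r_l}-F_{r_l}^{(0)}-F_{r_l}^{(1)}\big\|^2.$$
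Fix $l$, and write $r=r_l$ and $F=F_r$. Up to $\approx$, the function $F$ is affine in $y$ and free of the seed of $y$. By symmetry the same holds for $x$. Hence $F\approx\bar F$, and $\bar F$ is approximately affine in each argument separately.

Represent $x,y$ by unit vectors $p,q\in\mathbb R^2$ with inner product $r$. Let $U_k\subset(\mathbb R^2)^{\otimes k}$ be spanned by the words in $p,q$ containing at most one $q$. Define $U_k'$ by exchanging $p$ and $q$. The components of degree $k$ of the two affine approximations lie in $(\mathbb R^n)^{\otimes k}\otimes U_k$ and $(\mathbb R^n)^{\otimes k}\otimes U_k'$.

For $k\ge3$ the two sets of words are disjoint, so $U_k\cap U_k'=\{0\}$. Orthonormal bases are obtained by using $p^\perp$, respectively $q^\perp$, as the exceptional letter. They show that the cosine of the angle between the spaces is at most $(k+1)|r|^{k-2}$, which tends to zero. The angle is therefore bounded below, uniformly in $k\ge3$ and $n$.

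Since the two approximations are close to each other, their parts of degree at least three tend to zero. Thus $F\approx\alpha_nQ_r+\beta_nR$. As $F^{(2)}\approx0$, we have $\beta_n\to0$. □

The next lemma passes from one value of the correlation to all values.

**Lemma 4.2.** *Assume (3.2). If $D_{r_0}\approx\kappa_nL_{r_0}$ for $r_0=0$ or $r_0=-1/3$, then the rule is efficient.*

*Proof.* The scalars $\kappa_n$ are bounded, and $F_r=D_r-\kappa_nL_r$ also satisfies (3.2). Fix $r\ne r_0$, and take columns $y_1,y_2,y_3$ with pairwise correlation $r_0$. The unit-variance combinations $x=\sum_lc_ly_l$ having correlation $r$ with $y_1$ form a circle. It lies in none of the planes $c_l=0$, so we may take all $c_l\ne0$. The residuals of the $y_l$ given $x$ are then pairwise nonparallel.

Since $F_{r_0}\approx0$, relation (3.2) gives $\sum_lc_lF_{r_l}(\tilde x,\tilde y_l)\approx0$, with $r_1=r$. By Lemma 4.1, $n^{-1/2}\langle x^\circ,y^\circ\rangle$ has vanishing variance, where $y=\sum_lc_l\alpha_{l,n}y_l$. That variance is at least $\frac{n-1}n\mathrm{Var}(y^1)$. The $y_l$ are linearly independent, so every $\alpha_{l,n}\to0$. Consequently,
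$$\sqrt n(K-r)\approx(1+\kappa_n)L_r\quad\text{for every }r.\tag{4.1}$$

We finish with a device of Bahadur (1964). Let $p_n(r)$ be the $P_r$-expectation of the absolute difference in (4.1), truncated at one. Dominated convergence gives $\int_0^{1/2}p_n\to0$. So there are $r_n\in[0,1/4]$ and $r_n'=r_n+n^{-1/2}$ with $p_n(r_n)+p_n(r_n')\to0$.

The laws $P_{r_n}$ and $P_{r_n'}$ are mutually contiguous, so both expansions hold in $P_{r_n}$-probability. Subtracting them gives
$$1=(1+\kappa_n)\frac{|x^\circ|^2+|y^\circ|^2}{2n}+o_P(1).$$
Hence $\kappa_n\to0$. □

Now consider the *tetrahedral model*: four columns with pairwise correlation $r=-1/3$. Here $x_1+\dots+x_4=0$ and $s^2=8/9$. Write $D=D_{-1/3}$ and $\varrho=-1/\sqrt3$. For a pair $(x,y)$, the vector $z=\frac{\sqrt3}2(x+y)$ is standard Gaussian and has correlation $\varrho$ with each of the other two columns. Define
$$\zeta(\tilde x)=s^{-1}\mathbb E[Dw\mid\tilde x],\qquad h(z)=\mathbb E[D\mid z],\qquad Th=\sum_{k\ge1}\varrho^{k-1}\nabla h_k,$$
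where $h_k$ is the component of degree $k$. Then $D^{(1)}=s\langle\zeta,w\rangle$, and $\|Th\|\le\|h\|$ by (2.1).

**Lemma 4.3.** *Assume (3.2) and*
$$\zeta(\tilde x)+\sqrt3\,Th(x)\approx0.\tag{4.2}$$
*Then the rule is efficient.*

*Proof.* Let $D_{[2]}=\kappa_nL_r+\beta_nR$ be the component of $\bar D$ of degree two, and set $F=D-D_{[2]}$. Projecting the relation $\sum_{j<k}D_{jk}\approx0$ shows that it holds separately for $D_{[2]}$ and $F$. For $D_{[2]}$ it reads
$$3\beta_nn^{-1/2}\sum_j\{|x_j^\circ|^2-(n-1)\}\approx0,$$
so $\beta_n\to0$. By Lemma 4.2, it remains to show that $F\approx0$.

Given $x_1$, the residuals of $x_2$ and $x_3$ have correlation $-1/2$. Hence
$$\mathbb EF_{12}F_{13}=\sum_m(-\tfrac12)^m\|F^{(m)}\|^2.$$
The vectors $x_1+x_2=-(x_3+x_4)$, $x_1-x_2$ and $x_3-x_4$ are independent, and $h$ is even by (A1). Hence $\mathbb EF_{12}F_{34}=\|h-h_2\|^2$.

Each edge of the tetrahedron is adjacent to four edges and opposite to one. Since $1+4(-\frac12)^m\ge\frac12$ for $m\ne1$,
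$$\begin{aligned}\tfrac16\Big\|\sum_{j<k}F_{jk}\Big\|^2&=\|F\|^2+4\sum_m(-\tfrac12)^m\|F^{(m)}\|^2+\|h-h_2\|^2\\&\ge\tfrac12\|F-F^{(1)}\|^2-\|F^{(1)}\|^2+\|h-h_2\|^2.\end{aligned}\tag{4.3}$$

By (4.2), $D^{(1)}\approx-\sqrt3\,s\sum_k\varrho^{k-1}\langle\nabla h_k(x),w\rangle$, and the $k$th term has total degree $k$. Remove degree two from both sides. Using (2.1) and the evenness of $h$, we get
$$\|F^{(1)}\|^2=\sum_{k\ge4}8k\,3^{-k}\|h_k\|^2+o(1)\le\tfrac{32}{81}\|h-h_2\|^2+o(1).$$
The left side of (4.3) tends to zero. Therefore $h-h_2$, $F-F^{(1)}$ and $F^{(1)}$ all tend to zero. □

### 4.2. The Threshold for General Rules

**Theorem 4.1.** *Let $d_n\ge4$ and $0\le\delta_n\to0$, with the convention $\log(1/0)=\infty$.*

*(i) If $\liminf_n\{d_n+\log(1/\delta_n)\}/\sqrt n>0$, every rule with $\pi_n(d_n)\ge1-\delta_n$ is efficient.*

*(ii) If $d_n+\log(1/\delta_n)=o(\sqrt n)$, there are inefficient rules with $\pi_n(d_n)\ge1-\delta_n$ for large $n$. They may be taken to be randomized rank rules, or nonrandomized rules with an influence function.*

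*Proof.* Part (ii) is Proposition 3.1. For (i), Lemma 3.1 gives (3.2). By splitting into two subsequences, we may assume for some $c>0$ that $d_n\ge c\sqrt n$ or that $\delta_n\le e^{-c\sqrt n}$.

*Case 1: $d_n\ge c\sqrt n$.* Take $y_1,y_2,y_3$ with pairwise correlation $-1/2$, so that their sum is zero. Add $m=\lfloor c\sqrt n/2\rfloor$ independent columns $x_1,\dots,x_m$. With $v=(1,1,1)$, relations (3.1) and (3.2) give $v^T\widehat S_{yy}v=o_P(n^{-1/2})$. By (A2),
$$\|\widehat S_{xx}\|_2\le1+\|\widehat S_{xx}-I\|_F=O_P(1).$$
Put
$$\ell_j=\sqrt n\sum_lK(\tilde x_j,\tilde y_l)=\sum_lD_0(\tilde x_j,\tilde y_l).$$
When $\widehat S\succeq0$, the Cauchy–Schwarz inequality yields
$$\frac1n\sum_j\ell_j^2=|\widehat S_{xy}v|^2\le(v^T\widehat S_{yy}v)\,\|\widehat S_{xx}\|_2.$$
Thus $m^{-1}\sum_j\ell_j^2\to0$ in probability. These averages are uniformly integrable, so $\ell_1\approx0$. Lemma 4.1 gives $D_0\approx\alpha_nQ_0=\alpha_nL_0$, and Lemma 4.2 applies.

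*Case 2: $\delta_n\le e^{-c\sqrt n}$.* We verify (4.2). In the tetrahedral model, the law of $x_1$ given $(\tilde x_2,\tilde x_j)$ is $N(\mu_j,\nu_jI)$, where $\nu_2=8/9$ and $\nu_3=\nu_4=2/3$. Define
$$U_j=\nu_j^{-1}\mathbb E[D_{1j}(x_1-\mu_j)\mid\tilde x_2],\qquad U=U_2+U_3+U_4.$$
Bessel's inequality gives $|U_j|^2\le\nu_j^{-1}\mathbb E[D_{1j}^2\mid\tilde x_2]$. So $|U|^2$ is uniformly integrable.

By definition, $U_2=\zeta(\tilde x_2)$. If $\bar D$ is a polynomial, integration by parts gives $U_3=\mathbb E[\nabla_{x_1}\bar D(x_1,x_3)\mid x_2]$. In the coordinates $z=\frac{\sqrt3}2(x_1+x_3)$ and $b=x_1-x_3$, we have $\nabla_{x_1}=\frac{\sqrt3}2\nabla_z+\nabla_b$. The second term averages to zero, because $\bar D$ is even in $b$ and $b$ is independent of $(z,x_2)$. Thus $U_3=\frac{\sqrt3}2Th(x_2)$.

This identity extends to general $\bar D$ by $L^2$ continuity, and $U_4=U_3$. So $U$ is the left side of (4.2), and it suffices to prove $\mathbb E|U|\to0$.

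Fix $t\in(0,1)$ and let $e=-U/|U|$, with $e=0$ when $U=0$. Replace $x_1$ by
$$x_1'=x_1+te+\sigma\xi,\qquad \sigma^2=\frac{2t^2}{c\sqrt n},$$
where $\xi$ is an independent standard Gaussian vector. Without the shift $te$, these data belong to the model after rescaling. The shift is a function of $\tilde x_2$, so conditioning on the last three columns shows that its likelihood ratio has second moment at most $e^{t^2/\sigma^2}=e^{c\sqrt n/2}$. By Cauchy–Schwarz, the new matrix is positive semidefinite with probability at least $1-e^{-c\sqrt n/4}$.

The law of each pair changes much less. Let $\Lambda_j$ be the likelihood ratio of $N(\mu_j+te,(\nu_j+\sigma^2)I)$ to $N(\mu_j,\nu_jI)$. Its conditional second moment is
$$\Big(1-\frac{\sigma^4}{\nu_j^2}\Big)^{-n/2}\exp\Big(\frac{t^2|e|^2}{\nu_j-\sigma^2}\Big)=1+\frac{t^2|e|^2}{\nu_j}+O(t^4)+o(1).$$
For $Z_j=\langle e,x_1-\mu_j\rangle/\nu_j$, both $\Lambda_jZ_j$ and $Z_j^2$ have conditional mean $|e|^2/\nu_j$. Therefore $\|\Lambda_j-1-tZ_j\|=O(t^2)+o(1)$. The perturbed excess errors satisfy
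$$\mathbb ED_{1j}'=\mathbb E[D_{1j}\Lambda_j]=t\,\mathbb E\langle e,U_j\rangle+O(t^2)+o(1).$$
They are uniformly integrable, since $D_{1j}^2$ is and $\|\Lambda_j\|$ is bounded.

Apply (3.1) to the perturbed data with $v=\mathbf 1$. The first term on its right is bounded in $L^2$ and has mean at most $2t^2/c+o(1)$. Taking expectations gives
$$0\le-2t\,\mathbb E|U|+O(t^2)+o(1).$$
Let $n\to\infty$ and then $t\to0$. This proves (4.2), and Lemma 4.3 applies. □

**Remark 4.1.** The bias condition in (A2) cannot be relaxed to $O(n^{-1/2})$. If $\mathrm{sgn}(x)$ denotes the sign of the rank permutation, then
$$(1-n^{-1/2})\widehat S^{\rm ns}+n^{-1/2}\mathrm{sgn}(x)\,\mathrm{sgn}(y)$$
always gives a positive semidefinite matrix, yet $\|D_0\|\to1$. Invariance under relabeling is also needed, as normal scores computed from half of the sample show.

### 4.3. Rank Rules with an Influence Function

In the Gaussian model, Theorem 4.1(ii) allows an inefficient influence function for every $d=o(\sqrt n)$. Invariance under marginal transformations removes that freedom.

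**Theorem 4.2.** *Let $K$ be an inefficient rank rule with an influence function. There are an admissible $4\times4$ matrix $\Sigma$ and $v\in\ker\Sigma$ such that $\sqrt n\,v^T\widehat Sv$ converges to a nondegenerate centered normal law. Consequently, uniformly in $d$,*
$$\pi_n(d)\le\big(\tfrac12+o(1)\big)^{\lfloor d/4\rfloor}.$$

*Proof.* By (3.1) and the central limit theorem, every pair $(\Sigma,v)$ gives a centered normal limit. Suppose that all these limits are degenerate. Then (3.2) holds. We verify (4.2), which contradicts inefficiency by Lemma 4.3.

Take $r=-1/3$ and $\phi=\psi_r-\psi_r^*$. For the rest of this argument, $x,y,w,z$ refer to a single observation. For smooth, compactly supported $g$, the map $x\mapsto x+g(x)/\sqrt n$ is eventually increasing, so it preserves the law of $K$. The score of this perturbation is
$$xg(x)-g'(x)-\frac rs\,g(x)w.$$
By Le Cam's third lemma, $\psi_r$ is orthogonal to this score. This is the usual orthogonality to marginal scores; compare Segers et al. (2014). The same holds for $\psi_r^*$, since $\mathbb E[g(x)\partial_x\psi_r^*]=\mathbb E[g(x)(y-rx)]=0$. Smooth cutoffs extend the relation to polynomial $g$.

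Expand
$$\mathbb E[\phi\mid x]=\sum_kp_kH_k(x),\quad s^{-1}\mathbb E[\phi w\mid x]=\sum_k\zeta_kH_{k-1}(x),\quad \mathbb E[\phi\mid z]=\sum_kq_kH_k(z).$$
Taking $g=H_{k-1}$ gives $\sqrt k\,p_k=r\zeta_k$. By (3.2), $\sum_{j<k}\phi(x_j,x_k)=0$ almost surely in the tetrahedral model. Conditioning on $x_1$ gives $p_k=-\varrho^kq_k$. Hence
$$\zeta_k=-\sqrt3\,\sqrt k\,\varrho^{k-1}q_k.$$
This says that the left side of (4.2) vanishes when $D$ is replaced by $n^{-1/2}\sum_i\phi(x^i,y^i)$. The maps $D\mapsto\zeta$ and $D\mapsto Th$ are bounded uniformly in $n$, so (4.2) follows.

Some limit is therefore nondegenerate, and $\pi_n(4)\le\frac12+o(1)$. Independent blocks give $\pi_n(d)\le\pi_n(4)^{\lfloor d/4\rfloor}$. □

**Corollary 4.1.** *For such a rule, let $d\to\infty$ and $\lambda=O(n^{-1/2})$. There are nonparanormal models with graphs of degree at most three under which the graphical lasso objective*
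$$\mathrm{tr}(\widehat S\Omega)-\log\det\Omega+\lambda\sum_{j\ne k}|\Omega_{jk}|$$
*is unbounded below with probability tending to one.*

*Proof.* Use independent positive definite blocks, close enough to $\Sigma$ to preserve the limit in Theorem 4.2. With probability tending to one, some block has $v^T\widehat Sv<-\lambda(\sum_j|v_j|)^2$. Take $\Omega=I+tvv^T$ and let $t\to\infty$. □

**Remark 4.2.** Four cannot be replaced by three in either theorem, because the Kendall SKEPTIC is always positive semidefinite when $d=3$ (compare McNeil et al., 2022). Indeed, the angles $\frac\pi2(1-\widehat\tau_{jk})$ satisfy the triangle inequalities and sum to at most $2\pi$, so they are the angles between three unit vectors.

Our last result concerns models with bounded condition number. It covers both SKEPTIC estimators, for which $\psi_0=4\pi(\Phi(x)-\frac12)(\Phi(y)-\frac12)$.

**Theorem 4.3.** *Let $K$ be a nonrandomized rank rule whose influence function $\psi_0$ is not a multiple of $xy$. There is $c\in(0,1]$ with the following property. Fix $0<\gamma\le1$ and $0<\epsilon<c\gamma$. Let three variables have pairwise correlation $(\epsilon-1)/2$ and let all others be independent, so that the spectrum of $\Sigma$ lies in $[\epsilon,3/2]$. If $d\ge\gamma n$, then $\mathbb P(\widehat S\succeq0)\to0$.*

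*Proof.* Under $P_0$, the statistic $K(x,y)$ is independent of the pair formed by $x$ and the order statistics of $y$. Thus $\mathbb E[\psi_0\mid x]=0$, and likewise for $y$. By symmetry, $\psi_0$ has a coefficient $\beta\ne0$ on some $H_{k'}(x)H_k(y)$ with $k'\ge1$ and $k\ge2$.

Call the correlated columns $y_1,y_2,y_3$, and keep $m=\lfloor\gamma n\rfloor-3$ other columns $x_j$. Put
$$u=\sum_lH_k(y_l),\qquad g_j=H_{k'}(x_j),\qquad b_j=\langle u,g_j\rangle/n.$$
The coordinates of $u$ are independent and centered, with variance $\nu=3+6\{(\epsilon-1)/2\}^k\ge9/4$. The expansion of $K$ and the law of large numbers, applied conditionally on the $y_l$, give
$$\sum_jb_j^2\to\gamma\nu,\qquad \sum_jb_j\sum_lK(x_j,y_l)\to\beta\gamma\nu$$
in probability. The law of large numbers applies because the summands, multiplied by $n$, are bounded in $L^{4/3}$.

Given $u$, the sum $Z=\sum_{j\ne j'}b_jb_{j'}K(x_j,x_{j'})$ is a U-statistic. Its conditional mean is $m(m-1)n^{-2}u^TMu$, where $M=\mathbb E[K(x_1,x_2)g_1g_2^T]$. Bessel's inequality gives $\|M\|_F^2\le\mathbb EK^2\le C^2/n$, with $C$ depending only on the rule. By exchangeability, the diagonal entries of $M$ are at most $C/n$, and its off-diagonal entries share a value of order $O(n^{-3/2})$. So the conditional mean is at most $C\gamma\nu+o_P(1)$.

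For fixed $p,q$, we have $\mathbb E\langle u,p\rangle^2\langle u,q\rangle^2=O(|p|^2|q|^2)$. Hoeffding's variance formula therefore bounds the expected conditional variance of $Z$ by a constant times
$$\frac{m^3}{n^4}\,\mathbb E\Big[|g_1|^2\,\big|\mathbb E(Kg_2\mid x_1)\big|^2\Big]+\frac{m^2}{n^4}\,\mathbb E\big[|g_1|^2|g_2|^2K^2\big].$$
Both terms are $O(1/n)$, by Bessel's inequality and the independence noted at the start.

The quadratic form of $\widehat S$ at the vector $\big(1,1,1,-\beta b/(1+C)\big)$ is thus at most
$$3\epsilon-\frac{\beta^2\gamma\nu}{1+C}+o_P(1).$$
Take $c=\min\{1,\,3\beta^2/(4+4C)\}$. □

## 5. Conclusions

For entrywise correlation estimators with negligible bias, positivity throughout the model implies efficiency once $d+\log(1/\delta)$ reaches order $\sqrt n$. For rank statistics with an influence function, four variables suffice. A repair of the SKEPTIC that guarantees positivity, while keeping its symmetries and root-$n$ concentration, must therefore use other variables in each entry, accept a bias that is not $o(n^{-1/2})$, or agree with normal scores to first order.

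Our rank example below the threshold is randomized. We do not know whether a nonrandomized rank rule, necessarily without an influence function, can remain both positive and inefficient over the same range.
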